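\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Rep}{Rep}
\DeclareMathOperator{\ini}{in}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{A Factorial Lower Bound for Exact Kronecker Product Resultants of Polynomial Multiparameter Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a polynomial multiparameter eigenvalue problem (PMEP) with $d$ parameters and total degree $\tau$, the tensor Dixon resultant of Graf and Townsend is $(d-1)!$ times larger than the degree of the resultant requires. We ask how much of this factor can be saved by a hidden variable formula that is a sum of Kronecker products with one factor from each equation. We require the formula to be exact, meaning that it gives precisely the right eigenvalues on every PMEP with the maximal finite number of solutions. If $(d-1)!$ divides $\tau$, nothing can be saved: the possible sizes are exactly the multiples of the Dixon size. For each fixed $\tau\ge2$, a factor exponential in $d$ must remain. The lower bounds hold for every matrix that is multilinear in $d$ forms and whose determinant is a power of their resultant, without the usual assumption that the matrix comes from an Ulrich bundle.
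\end{abstract}

\section{Introduction}
\label{sec:intro}

Models of aeroelastic flutter, time delays and guided waves lead to polynomial multiparameter eigenvalue problems (see \cite{GT} and its references). These are systems
\begin{equation}\label{eq:pmep}
P_i(x_1,\ldots,x_d)\mathbf v_i=0,\qquad 1\le i\le d,
\end{equation}
in which $P_i$ is an $n_i\times n_i$ matrix polynomial. An eigenvalue is a point of $\C^d$ where all the $P_i$ are singular. Throughout, $d\ge3$, each $P_i$ has total degree at most $\tau$, where $\tau\ge2$, and
\[
m=d-1,\qquad N=n_1\cdots n_d.
\]

Graf and Townsend \cite{GT} solve \eqref{eq:pmep} by hiding $x_d$ and forming a univariate matrix polynomial $R(x_d)$, the tensor Dixon resultant. Their construction is designed for problems with a separate degree bound in each variable. They point out that total degree problems are common and fall outside their theory. For such problems $R(x_d)$ is singular and has size $m!\,\tau^mN$, whereas a count of degrees would permit size $\tau^mN$. The cost of a dense eigensolver is cubic in the size, so one would like a formula of the same kind that is adapted to total degree and avoids the factor $m!$.

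We show that the singularity can be removed at no cost in size, but that a formula that never fails must in general keep the whole factor $m!$.

\subsection{Exact Kronecker Formulas}

Write $P_i=\sum_{|\alpha|\le\tau}P_{i,\alpha}(x_d)\,x_1^{\alpha_1}\cdots x_m^{\alpha_m}$. A \emph{Kronecker formula of width $M\ge1$} is a rule
\begin{equation}\label{eq:kron}
R(x_d)=\sum_{\alpha^1,\ldots,\alpha^d}C_{\alpha^1,\ldots,\alpha^d}(x_d)\otimes P_{1,\alpha^1}(x_d)\otimes\cdots\otimes P_{d,\alpha^d}(x_d),
\end{equation}
where the $C_{\alpha^1,\ldots,\alpha^d}$ are arbitrary $M\times M$ matrix polynomials that do not depend on the PMEP. The size of $R$ is $MN$. The tensor Dixon resultant has this form with $M=m!\,\tau^m$. So does the operator determinant pencil of a linear problem \cite{Atkinson}, with $M=1$. We assume no symmetry in the $P_i$ and no structure in the eigenvectors of $R$.

Call a PMEP \emph{nondegenerate} if it has exactly $N\tau^d$ distinct eigenvalues in $\C^d$. This is the largest finite number allowed by B\'ezout's theorem. Fix $d$, $\tau$ and $n_1,\ldots,n_d$. A Kronecker formula is \emph{exact} if, for every nondegenerate PMEP and every $\lambda\in\C$, the matrix $R(\lambda)$ is singular precisely when $\lambda$ is the last coordinate of an eigenvalue.

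\begin{thm}\label{thm:main}
Let $d\ge3$ and $\tau\ge2$, and fix any $n_1,\ldots,n_d$.
\begin{enumerate}
\item[(a)] Every exact Kronecker formula has width $r\tau^{d-1}$, where $r$ is an integer divisible by $\gcd((d-1)!,\tau)$.
\item[(b)] There is an exact Kronecker formula of width $(d-1)!\,\tau^{d-1}$.
\end{enumerate}
In particular, if $(d-1)!$ divides $\tau$, the sizes of exact Kronecker formulas are precisely the positive multiples of the size of the tensor Dixon resultant.
\end{thm}

For example, when $d=4$ and $\tau=6$, the degree count permits size $216N$, and the smallest exact formula has size $1296N$. Our second result concerns problems of fixed degree.

\begin{thm}\label{thm:fixed}
Fix $\tau=\prod_p p^{b_p}\ge2$. As $d\to\infty$, every exact Kronecker formula has width $r\tau^{d-1}$ with
\[
r\ge c_\tau^{\,d-o(d)},\qquad c_\tau=\prod_{p\mid\tau}p^{1/((p-1)(b_p+1)+1)}>1,
\]
uniformly in $n_1,\ldots,n_d$. For quadratic problems, $r\ge2^{d/3-o(d)}$.
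\end{thm}

Both lower bounds follow from statements about the classical resultant (Theorems~\ref{thm:div} and~\ref{thm:exp}). They do not apply to Sylvester-type matrices, or to methods that accept singular pencils or spurious eigenvalues and deal with them afterwards.

\subsection{Structure of the Paper}

Section~\ref{sec:background} reviews earlier work and the tools we use. Section~\ref{sec:formula} constructs the exact formula and reduces the lower bounds to scalar coefficients. The cokernel of a scalar formula is a module supported on the resultant hypersurface, and Section~\ref{sec:modules} constrains the Hilbert series of all such modules. Section~\ref{sec:bounds} obtains the bounds by evaluating this constraint at suitable $p$-adic points. Section~\ref{sec:scope} describes what remains open. A dimension count is deferred to Appendix~\ref{app:codim}.

\section{Background}
\label{sec:background}

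\subsection{The Tensor Dixon Resultant}
\label{subsec:dixon}

Let $Q_1,\ldots,Q_d$ be matrix polynomials of sizes $n_1,\ldots,n_d$ and of degree at most $\tau$ in each of $m$ variables. Their Dixon function is
\[
f_{\mathrm{Dixon}}(s,t)=\frac{\big|\,Q_i(t_1,\ldots,t_{j-1},s_j,\ldots,s_m)\,\big|_\otimes}{\prod_{k=1}^m(s_k-t_k)}.
\]
The numerator is the determinant indexed by $1\le i,j\le d$, expanded with Kronecker products in the order of the rows. The degree of $f_{\mathrm{Dixon}}$ is less than $k\tau$ in $s_k$ and less than $(d-k)\tau$ in $t_k$. Its coefficients form a square matrix $R(Q)$ with $m!\,\tau^m$ block columns, indexed by the monomials in $s$, and as many block rows, indexed by the monomials in $t$.

The scalar construction goes back to B\'ezout, Cayley and Dixon; see \cite{DE} for its relation to the multihomogeneous resultant. The matrix version is due to Heinig for two equations and to Graf and Townsend in general. We use \cite[Proposition~2]{GT}: if all the $Q_i$ are singular at some point of $\C^m$, then $R(Q)$ is singular.

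If the $Q_i$ have total degree at most $\tau$, then $f_{\mathrm{Dixon}}$ has degree at most $2\tau-2$ in $(s_1,s_2)$, and $R(Q)$ has zero columns. This is the singularity mentioned in the introduction. Singular problems also arise from the linearizations of quadratic two-parameter problems in \cite{MP}.

\subsection{B\'ezout Formulas and Ulrich Bundles}
\label{subsec:ulrich}

Let $X=\PP^m$, let $V$ be the space of forms of degree $\tau$ on $X$, and put $A=V^d$. The systems $f=(f_1,\ldots,f_d)\in A$ that have a common zero in $X$ form a hypersurface $D$. Its equation $\Res$ is irreducible and has degree $\tau^m$ in each $f_i$ \cite[Chapter~13]{GKZ}.

A \emph{multilinear resultant matrix of exponent $r\ge1$} is an $M\times M$ matrix $\MM(f)$ whose entries are linear in each of $f_1,\ldots,f_d$ and for which $\det\MM=c\Res^r$ with $c\ne0$. Necessarily $M=r\tau^m$. The classical examples are B\'ezout formulas, whose entries are linear in the Pl\"ucker coordinates of $f_1\wedge\cdots\wedge f_d$.

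Eisenbud and Schreyer \cite{ES} construct a B\'ezout formula of exponent $r$ from each Ulrich bundle of rank $r$ on $(X,\OO(\tau))$. They show that such a rank is divisible by the full power of $p$ in $m!$ for each prime $p\mid\tau$ \cite[Corollary~5.3]{ES}. Their proof rests on the integrality of the Hilbert polynomial of the bundle. This is the closest earlier result to ours, and the same binomial coefficient $\binom{1/\tau}{m}$, up to a shift, drives both arguments. The possible Ulrich ranks are known for $m=2,3$ \cite{CM,FP}, and ranks at most three are excluded for $m\ge4$ \cite{LR}.

These results concern the matrices produced by one construction. A general multilinear resultant matrix does not come with a bundle on $X$. It need not be alternating, and its kernel may depend on the whole system and not only on the common zero. For instance, the linear matrix factorizations of \cite{HUB} give B\'ezout formulas for a power of $\Res$ without using any sheaf on $X$.

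We therefore work on $D$ itself, and in effect bound the order of a class in the $K$-theory of its complement. Dugger and Isaksen \cite{DI} used such orders for quadrics. Dhillon, Ramanathan and Visscher \cite{DRV} recently used them to obtain exponential divisibility bounds for Ulrich ranks on smooth hypersurfaces and complete intersections. Their argument relies on smoothness and Lefschetz theorems, while $D$ is singular in codimension one. Most of our work goes into controlling the contribution of systems with several common zeros.

\subsection{$K$-Polynomials and Equivariant $K$-Theory}
\label{subsec:K}

The torus $T=(\C^*)^d$ acts on $A$ by scaling the $f_i$, so $\C[A]$ is $\Z^d$-graded. A finitely generated graded module $F$ has Hilbert series $[F]/\prod_i(1-z_i)^{\dim V}$, where
\[
[F]\in\Lambda=\Z[z_1^{\pm1},\ldots,z_d^{\pm1}]
\]
is its $K$-polynomial \cite[Chapter~8]{MS}. For a closed $T$-stable set $Y\subseteq A$, let $J(Y)$ be the ideal generated by the $K$-polynomials of modules supported on $Y$. Prime filtrations show that $J(Y)$ is generated by the $[\OO_{Y'}]$ with $Y'\subseteq Y$ irreducible, closed and $T$-stable. Hence $J(Y_1\cup Y_2)=J(Y_1)+J(Y_2)$. Moreover,
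\begin{equation}\label{eq:codim}
J(Y)\subseteq\mathfrak a^{\codim Y},\qquad\mathfrak a=(1-z_1,\ldots,1-z_d).
\end{equation}
Indeed, passing to an initial ideal preserves Hilbert series and dimension. The quotient by a monomial ideal is filtered by shifted coordinate rings of coordinate subspaces, and for these the claim is clear.

Let $\Gamma$ be a finite group. For a quasiprojective scheme $W$ with an action of $\Gamma\times T$, write $G^\Gamma(W)$ for the Grothendieck group of $(\Gamma\times T)$-equivariant coherent sheaves. We use these standard facts \cite{Thomason}, \cite[Chapter~5]{CG}.
\begin{enumerate}
\item[(K1)] $G^\Gamma(W)$ depends only on the reduced scheme and is covariant for proper maps. For $W'\subseteq W$ closed and invariant, $G^\Gamma(W')\to G^\Gamma(W)\to G^\Gamma(W\setminus W')\to0$ is exact.
\item[(K2)] Pullback to the total space of an equivariant vector bundle is an isomorphism.
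\item[(K3)] If $W$ is smooth, $G^\Gamma(W)$ is the Grothendieck group of equivariant vector bundles.
\item[(K4)] If $\Gamma$ acts trivially, $G^\Gamma(W)=\Rep(\Gamma)\otimes G^{\{1\}}(W)$, where $\Rep(\Gamma)$ is the representation ring. In particular, $G^\Gamma(A)=\Rep(\Gamma)\otimes\Lambda$.
\end{enumerate}
With $T$ acting trivially on $X$, we have $G^{\{1\}}(X)=\Lambda[H]/(H-1)^d$, where $H=[\OO(1)]$. The exterior power operations on $\Lambda$ are given by
\begin{equation}\label{eq:lambda}
\sum_{k\ge0}\lambda^k(a)u^k=\exp\Big(\sum_{q\ge1}\frac{(-1)^{q-1}}{q}\,a(z^q)\,u^q\Big),\qquad z^q=(z_1^q,\ldots,z_d^q).
\end{equation}

We also need external powers \cite{Atiyah,Kock}. Let $\mathcal E$ be a bounded complex of $T$-equivariant vector bundles on $X$. The symmetric group $S_k$ acts on $\mathcal E^{\boxtimes k}$ with the Koszul sign rule. The resulting class in $G^{S_k}(X^k)$ depends only on the class $\xi$ of $\mathcal E$, and we denote it by $\Phi_k(\xi)$. It satisfies
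\begin{equation}\label{eq:power}
\Phi_k(\xi+\xi')=\sum_{i=0}^k\operatorname{Ind}_{S_i\times S_{k-i}}^{S_k}\big(\Phi_i(\xi)\boxtimes\Phi_{k-i}(\xi')\big).
\end{equation}
These statements hold because a short exact sequence of complexes induces an invariant filtration on the external power, and positive powers of acyclic complexes are acyclic.

\section{Kronecker Formulas and Resultant Matrices}
\label{sec:formula}

\subsection{An Exact Formula of Dixon Size}

We first determine when the matrix of Section~\ref{subsec:dixon} is singular. In \cite{GT}, generic nonsingularity is proved for $d\le3$ and checked by computer for $d\le10$. We need a statement for all $d$ and all coefficients, so we include a proof.

\begin{prop}\label{prop:dixon}
Homogenize each $Q_i$ to degree $\tau$ in each variable. Then $R(Q)$ is singular if and only if $\det Q_1,\ldots,\det Q_d$ have a common zero in $(\PP^1)^m$.
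\end{prop}

\begin{proof}
Put $M=m!\,\tau^m$. Let $\Delta(Q)$ be the resultant of $\det Q_1,\ldots,\det Q_d$ on $(\PP^1)^m$. It vanishes exactly when there is a common zero, and it has degree $MN/n_i$ in $\det Q_i$ \cite[Chapters~3 and~8]{GKZ}. Thus $\Delta(Q)$ and $\det R(Q)$ are both homogeneous of degree $MN$ in each $Q_i$.

For generic $Q_2,\ldots,Q_d$, their determinants meet transversally in $MN/n_1$ points $\xi$, all in $\C^m$. This condition is open, and generic diagonal matrices satisfy it by Bertini's theorem. As polynomials in $Q_1$, the $\det Q_1(\xi)$ are irreducible, pairwise nonproportional and of degree $n_1$. Each divides $\Delta$, and each divides $\det R$ by \cite[Proposition~2]{GT}. By degree, $\det R/\Delta$ is independent of $Q_1$. The same argument applies to every index, so $\det R=c\Delta$ for a constant $c$.

To see that $c\ne0$, we use the classical diagonalization of a B\'ezoutian at the roots. Take $Q_i=q_iI_{n_i}$, so that $R(Q)=R(q)\otimes I_N$. Let $q_1=1$, and let $q_2,\ldots,q_d$ have $M$ simple common zeros in $\C^m$. Subtracting adjacent columns gives $f_{\mathrm{Dixon}}=\pm\det(\theta_{ik})_{2\le i\le d,\,1\le k\le m}$ for the scalar system, where the divided differences $\theta_{ik}$ satisfy
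\[
\sum_k\theta_{ik}(s,t)(s_k-t_k)=q_i(s)-q_i(t).
\]
Hence $f_{\mathrm{Dixon}}(\xi,\xi')=0$ for distinct common zeros, while $f_{\mathrm{Dixon}}(\xi,\xi)$ is a nonzero Jacobian up to sign. The $M\times M$ matrix of these values is nonsingular and factors through $R(q)$. So $R(q)$ is nonsingular.
\end{proof}

We pass to total degree through the map $(\PP^1)^m\to\PP^m$ given by the elementary symmetric polynomials $e_k$. Beauville \cite{Beauville} uses this map to construct Ulrich bundles of rank $m!$, and what follows is the matrix-coefficient form of that construction.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The matrix polynomials
\[
Q_i(u_1,\ldots,u_m)=P_i(e_1(u),\ldots,e_m(u),x_d)
\]
have degree at most $\tau$ in each $u_k$. So $R(x_d)=R(Q)$ is a Kronecker formula of width $m!\,\tau^m$. Homogenize the $P_i$ to degree $\tau$ with a variable $x_0$. The map $(\PP^1)^m\to\PP^m$ is surjective. By Proposition~\ref{prop:dixon}, $R(\lambda)$ is therefore singular exactly when the $\det P_i$ have a common zero on the hyperplane $x_d=\lambda x_0$ of $\PP^d$. Their common zero set has at most $N\tau^d$ irreducible components \cite[Section~12.3]{Fulton}. For a nondegenerate PMEP it thus consists of the eigenvalues in $\C^d$ and nothing else, and the formula is exact.
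\end{proof}

Direct sums of this formula realize every positive multiple of its width.

\subsection{Reduction to Scalar Coefficients}

The lower bounds use only one half of exactness, namely the absence of spurious eigenvalues.

\begin{prop}\label{prop:scalar}
If there is an exact Kronecker formula of width $M$ for some $n_1,\ldots,n_d$, then there is a multilinear resultant matrix of size $M$.
\end{prop}

\begin{proof}
Let $f_{i,\alpha}$ be the coefficients of $f_i(1,x_1,\ldots,x_m)$, and put
\[
\MM(f)=\sum C_{\alpha^1,\ldots,\alpha^d}(0)\,f_{1,\alpha^1}\cdots f_{d,\alpha^d}.
\]
Given $f\notin D$, take generic diagonal matrices $\Theta_i$ and consider the PMEP
\[
P_i=f_i(1,x_1,\ldots,x_m)I_{n_i}-x_d^\tau\Theta_i.
\]
No eigenvalue has $x_d=0$. A point with $x_d\neq0$ is an eigenvalue exactly when $\xi=(1,x_1,\ldots,x_m)/x_d$ satisfies $f(\xi)=c$ for one of the $N$ vectors $c$ formed by choosing a diagonal entry from each $\Theta_i$. The map $f:\C^d\to\C^d$ is finite of degree $\tau^d$. Each of these $N$ generic fibers therefore has $\tau^d$ distinct points, all with nonzero first coordinate. So the PMEP is nondegenerate, and $R(0)=\MM(f)\otimes I_N$ is nonsingular.

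Thus $\det\MM$ has positive degree and no zeros outside $D$. It is a nonzero constant times a power of $\Res$.
\end{proof}

A multilinear resultant matrix defines an injective graded map $\C[A](-1,\ldots,-1)^M\to\C[A]^M$ whose cokernel is supported on $D$. Consequently,
\begin{equation}\label{eq:member}
M(1-z_1\cdots z_d)\in J(D).
\end{equation}
This is the only property of the matrix that we use from now on.

\section{Modules Supported on the Resultant Hypersurface}
\label{sec:modules}

The equations $f_1(x)=\cdots=f_d(x)=0$ on $X\times A$ have a Koszul complex with class
\[
E(z)=\prod_{i=1}^d(1-z_iH^{-\tau})=\sum_{l=0}^ma_l(z)H^l\quad\text{in }\Lambda[H]/(H-1)^d.
\]
Let $\II\subseteq\Lambda$ be the ideal generated by all $\lambda^k(a_l)$ with $k\ge1$ and $0\le l\le m$. Modules obtained from sheaves on $X$ account for the $a_l$ themselves. We show that their exterior powers account for all other modules, up to an error of high order.

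\begin{thm}\label{thm:ideal}
We have $J(D)\subseteq\II+\mathfrak a^{m\tau}$.
\end{thm}

The proof sorts systems by their number of common zeros. A similar stratification is used for Chow rings of discriminant complements in \cite{FV}.

Call a finite subset of $X$ \emph{dependent} if it fails to impose independent conditions on $V$, and call a minimal dependent set a \emph{circuit}. Any $\tau+1$ points are independent, so a circuit has at least $\tau+2$ points. Let $L\subseteq D$ be the closed set of systems that vanish on a line. Let $B\subseteq D$ be the closure of the set of systems that vanish on two distinct lines or on a noncollinear circuit. A system that vanishes on a dependent set lies in $B\cup L$. In Appendix~\ref{app:codim} we prove that
\begin{equation}\label{eq:B}
\codim B\ge m\tau.
\end{equation}

For $k\ge1$, define the scheme
\[
Z_k=\{(\xi_1,\ldots,\xi_k,f)\in X^k\times A:\ f_i(\xi_j)=0\text{ for all }i,j\}.
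\]
Any finite group $\Gamma$ that acts on $\{1,\ldots,k\}$, faithfully or not, acts on $Z_k$. Let
\[
\chi:G^\Gamma(Z_k)\to\Rep(\Gamma)\otimes\Lambda
\]
be pushforward to $A$. We begin by bounding its image.

\begin{prop}\label{prop:Zk}
For every $k\ge1$ and every such $\Gamma$, the image of $\chi$ lies in $\Rep(\Gamma)\otimes(\II+J(B\cup L))$. For $k=1$ it lies in $\Rep(\Gamma)\otimes\II$.
\end{prop}

\begin{proof}
We first treat classes that come from $X^k$. The Koszul complex of the equations of $Z_k$ has class $\Phi_k(E)$, where we use (K2) to identify classes on $X^k\times A$ with classes on $X^k$. For $a\in\Lambda$ and $i\ge1$, Schur--Weyl duality gives
\[
\Phi_i(aH^l)=\sum_{\mu\vdash i}s_\mu(a)\,\big[S^\mu\otimes\OO(l)^{\boxtimes i}\big].
\]
Here $S^\mu$ is the irreducible representation of $S_i$ indexed by $\mu$, and $s_\mu$ is the Schur operation. By the Jacobi--Trudi identity, $s_\mu(a)$ is an integer polynomial without constant term in $\lambda^1(a),\lambda^2(a),\ldots$. Applying \eqref{eq:power} to $E=\sum a_lH^l$, we obtain
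\begin{equation}\label{eq:PhiE}
\Phi_k(E)\in\II\cdot G^{S_k}(X^k).
\end{equation}

Given $\beta\in G^\Gamma(X^k)$, represent it by vector bundles, tensor with the Koszul complex, and take the alternating sum of the homology sheaves. This gives a class $\widetilde\beta\in G^\Gamma(Z_k)$, and $\chi(\widetilde\beta)$ is the equivariant Euler characteristic of $\Phi_k(E)\beta$ on $X^k$. The Euler characteristic is $\Lambda$-linear, so \eqref{eq:PhiE} shows that $\chi(\widetilde\beta)\in\Rep(\Gamma)\otimes\II$.

Let $U\subseteq X^k$ be the open set of tuples of distinct, independent points. It may be empty. Over $U$, the scheme $Z_k$ is a vector bundle and the Koszul complex resolves its structure sheaf. So $\widetilde\beta$ restricts there to the pullback of $\beta|_U$. By (K1) and (K2), every class in $G^\Gamma(Z_k)$ is the sum of some $\widetilde\beta$ and a class supported over $X^k\setminus U$. For $k=1$ we have $U=X$, and the proof is complete.

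We proceed by induction on $k$. The part of $Z_k$ over $X^k\setminus U$ is covered by two closed invariant sets: the preimage of $B\cup L$, and the set where two of the $\xi_j$ coincide. By (K1) we may treat them separately. By (K4), classes on the first set push forward into $\Rep(\Gamma)\otimes J(B\cup L)$.

For the second set, let $W_l\subseteq Z_k$ be the locus with at most $l$ distinct points $\xi_j$, where $0\le l<k$. For a partition $\Pi$ of $\{1,\ldots,k\}$ into $l$ blocks, let $Z_\Pi\cong Z_l$ be the locus where $\xi_j$ is constant on each block. The finite map $\bigsqcup_\Pi Z_\Pi\to W_l$ is an isomorphism of reduced schemes over $W_l\setminus W_{l-1}$. By (K1), $G^\Gamma(W_l)$ is generated by the images of $G^\Gamma(W_{l-1})$ and of
\[
G^\Gamma\Big(\bigsqcup_\Pi Z_\Pi\Big)=\bigoplus_{\Pi\bmod\Gamma}G^{\Gamma_\Pi}(Z_\Pi).
\]
Here the stabilizer $\Gamma_\Pi$ acts on $Z_\Pi\cong Z_l$ by permuting the blocks. On each summand, $\chi$ is the corresponding map for $Z_l$ followed by induction from $\Rep(\Gamma_\Pi)$ to $\Rep(\Gamma)$. Since $l<k$, its image lies in $\Rep(\Gamma)\otimes(\II+J(B\cup L))$. As $W_0$ is empty, the claim follows for $W_1,\ldots,W_{k-1}$ in turn.
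\end{proof}

Next we lift subvarieties of $D$ to the schemes $Z_k$.

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
By \eqref{eq:codim} and \eqref{eq:B}, it suffices to show that $[\OO_Y]\in\II+J(B)$ for every irreducible closed $T$-stable set $Y\subseteq D$. This is clear if $Y\subseteq B$.

We first handle $Y\subseteq L$ by induction on $\dim Y$. Suppose that $Y\not\subseteq B$. A general $f\in Y$ vanishes on exactly one line. Since we are in characteristic zero, this line is a rational function of $f$. Intersecting it with a fixed general hyperplane gives a $T$-invariant rational map $Y\dashrightarrow X$. The closure $\widetilde Y$ of its graph lies in $Z_1$ and maps birationally onto $Y$. Hence $\chi([\OO_{\widetilde Y}])-[\OO_Y]\in J(Y')$ for a closed $T$-stable set $Y'\subsetneq Y$. Proposition~\ref{prop:Zk} with $k=1$ completes the induction, and so $J(L)\subseteq\II+J(B)$.

Now suppose that $Y\not\subseteq B\cup L$, and again use induction on $\dim Y$. A general $f\in Y$ has finitely many common zeros, because every infinite set contains a dependent subset. Over a dense $T$-stable open set $Y^\circ\subseteq Y$, the reduced preimage of $Y$ in $Z_1$ is therefore finite and \'etale, of some degree $k\ge1$. The orderings of the $k$ zeros form an $S_k$-torsor over $Y^\circ$, which is closed in $X^k\times Y^\circ$. Let $\widetilde Y$ be its closure in $Z_k$, with projection $\pi$ to $Y$.

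Over $Y^\circ$, the map $\OO_Y\to(\pi_*\OO_{\widetilde Y})^{S_k}$ is an isomorphism and the higher direct images vanish. So the coefficient of the trivial representation in $\chi([\OO_{\widetilde Y}])$ is congruent to $[\OO_Y]$ modulo $J(Y\setminus Y^\circ)$. By Proposition~\ref{prop:Zk}, that coefficient lies in $\II+J(B\cup L)=\II+J(B)$. This completes the induction.
\end{proof}

\section{The Lower Bounds}
\label{sec:bounds}

\subsection{A $p$-Adic Test}

Fix a prime $p\mid\tau$. Let $\mathfrak o$ be the valuation ring of an algebraic closure of $\Q_p$, with valuation $\nu$ normalized by $\nu(p)=1$. Let $\zeta\in\mathfrak o$ be a primitive $p$th root of unity, and put
\[
b=\nu(\tau)\ge1,\qquad\delta=\frac1{p-1}=\nu(1-\zeta).
\]
Recall that $\nu(l)\le\nu(l!)\le(l-1)\delta$ for $l\ge1$. For a nonzero integer $q$ it follows that
\begin{equation}\label{eq:binom}
\nu\binom ql\ge\nu(q)-(l-1)\delta\qquad(l\ge1).
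\end{equation}
Since $\tau\ge p^b\ge1+b(p-1)$, we also have
\begin{equation}\label{eq:room}
mb+\nu(m!)+\delta\le mb+m\delta\le m\tau\delta.
\end{equation}

For an element of $\mathfrak o[H]/(H-1)^d$, let $\nu$ be the least valuation of its coefficients in any $\mathfrak o$-basis. It is unchanged by multiplication by a unit. The next proposition shows that a point where $E$ is small, and stays small under $p$th powers, forces $M$ to be divisible by a high power of $p$.

\begin{prop}\label{prop:test}
Let $z\in\mathfrak o^d$ satisfy $\nu(z_i-1)\ge\delta$ for all $i$ and $z_1\cdots z_d=\zeta$. Let $\gamma\le m\tau\delta$ be a real number such that
\[
\nu\big(E(z^{p^k})\big)\ge\gamma+k\qquad\text{for all }k\ge0.
\]
Then the size $M$ of every multilinear resultant matrix satisfies $\nu(M)\ge\gamma-\delta$.
\end{prop}

\begin{proof}
We may assume that $\gamma\ge\delta$. Let $q=p^kq'$ with $p\nmid q'$. The substitution $H\mapsto H^{q'}$ is an automorphism of $\mathfrak o[H]/(H-1)^d$. It sends $E(z^q)$ to $\prod_i\big(1-(z_i^{p^k}H^{-\tau})^{q'}\big)$, which is a multiple of $E(z^{p^k})$. Hence $\nu(a_l(z^q)/q)\ge\gamma$ for all $l$ and $q$.

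Expand the exponential in \eqref{eq:lambda} with $a=a_l$. For $i\ge1$, the coefficients of its $i$th term have valuation at least $i\gamma-\nu(i!)\ge\gamma$. So every element of $\II$ has valuation at least $\gamma$ at $z$. The same holds for $\mathfrak a^{m\tau}$, because $m\tau\delta\ge\gamma$. Theorem~\ref{thm:ideal} and \eqref{eq:member} now give $\nu(M(1-\zeta))\ge\gamma$.
\end{proof}

To check the hypothesis, put $h=H-1$ and $\omega=H^\tau-1$, so that $\omega^d=0$. With $w_i=z_i^{p^k}-1$, the class $E(z^{p^k})$ is a unit times
\begin{equation}\label{eq:expand}
\prod_{i=1}^d(\omega-w_i)=\sum_{s=1}^d(-1)^se_s(w)\,\omega^{d-s}.
\end{equation}
By \eqref{eq:binom}, the coefficient of $h^l$ in $\omega^j$ has valuation at least $jb-(l-j)\delta$. Only $l\le d-1$ occurs, so
\begin{equation}\label{eq:omega}
\nu(\omega^{d-s})\ge(d-s)b-(s-1)\delta.
\end{equation}

Our test points come from the truncated binomial series for $H=(1+\omega)^{1/\tau}$. Define the monic polynomial
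\[
G(y)=\binom{1/\tau}{m}^{-1}\sum_{l=0}^m\binom{1/\tau}{l}y^l=\sum_{s=0}^mg_sy^{m-s}.
\]
Then
\begin{equation}\label{eq:G}
g_s=\tau^s\,\frac{m(m-1)\cdots(m-s+1)}{\prod_{l=m-s}^{m-1}(1-l\tau)},\qquad
G(\omega)=\frac{m!\,\tau^m}{\prod_{l=0}^{m-1}(1-l\tau)}\,H,
\end{equation}
and both denominators are $p$-adic units. The numerator in the second identity is the Dixon width.

\subsection{The Factorial Bound}

\begin{thm}\label{thm:div}
The exponent $r$ of every multilinear resultant matrix is divisible by $\gcd(m!,\tau)$.
\end{thm}

\begin{proof}
Since $M=r\tau^m$, we must show that $\nu(M)\ge mb+\min\{\nu(m!),b\}$ for each prime $p\mid\tau$. Put
\[
F(y)=y^d-\kappa G(y),\qquad\kappa=\frac{\zeta-1}{\sum_{s=0}^m(-1)^sg_s}.
\]
The denominator is a unit, so $\nu(\kappa)=\delta$. Let $y_1,\ldots,y_d$ be the roots of $F$, and let $z_i=1+y_i$. Then $z_1\cdots z_d=(-1)^dF(-1)=\zeta$. The polynomial
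\begin{equation}\label{eq:scaled}
\frac{F(\tau u)}{\kappa\tau^m}=\frac\tau\kappa u^d-u^m-\sum_{s=1}^m\frac{g_s}{\tau^s}u^{m-s}
\end{equation}
has coefficients in $\mathfrak o$, and the coefficient of $u^m$ is a unit. Its Newton polygon shows that at least $m$ of its roots lie in $\mathfrak o$. We may thus assume that $\nu(y_i)\ge b$ for $i\le m$. Then $z_d=\zeta/(z_1\cdots z_m)$ satisfies $\nu(z_d-1)\ge\delta$.

For $k=0$, the product \eqref{eq:expand} equals $F(\omega)=-\kappa G(\omega)$. By \eqref{eq:G},
\begin{equation}\label{eq:k0}
\nu(E(z))=mb+\nu(m!)+\delta.
\end{equation}

Let $k\ge1$. For $i\le m$ we have $\nu(w_i)\ge b+k$. The relation $\prod_i(1+w_i)=1$ gives the same bound for $w_d$. It also gives $e_1(w)=-\sum_{s\ge2}e_s(w)$, so $\nu(e_1(w))\ge2(b+k)$. By \eqref{eq:omega}, the term $s=1$ of \eqref{eq:expand} has valuation at least $db+k+2$. Each term with $s\ge2$ has valuation at least
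\begin{equation}\label{eq:term}
s(b+k)+(d-s)b-(s-1)\delta=db+k+(s-1)(k-\delta).
\end{equation}

Suppose that $p$ is odd. By \eqref{eq:room}, \eqref{eq:k0} and \eqref{eq:term}, Proposition~\ref{prop:test} applies with $\gamma=\min\{mb+\nu(m!)+\delta,\,db\}$. Since $\delta<1$ and $\nu(M)$ is an integer, this gives the claim.

Suppose that $p=2$, so that $\delta=1$. For $k\ge2$, the bound \eqref{eq:term} is at least $db+k+1$. For $k=1$ it equals $db+1$, and we show that it is not attained. The reduction of \eqref{eq:scaled} modulo the maximal ideal is nonzero and divisible by $u^{m-1}$, and it is divisible by $u^m$ if $m$ is even. So at least $m-1$ roots satisfy $\nu(y_i)>b$, and at least $m$ do if $m$ is even. For these roots, $w_i=y_i(2+y_i)$ has valuation greater than $b+1$.
\begin{itemize}
\item If $m$ is even, the relation $\prod_i(1+w_i)=1$ gives $\nu(w_i)>b+1$ for all $i$. Hence \eqref{eq:term} is strict for every $s\ge2$.
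\item If $m$ is odd, at most two of the $w_i$ have valuation $b+1$. Hence \eqref{eq:term} is strict for $s\ge3$. It is also strict for $s=2$, because
\[
\omega^{m-1}=\tau^{m-1}\Big(h^{m-1}+\frac{(m-1)(\tau-1)}2h^m\Big)
\]
has valuation $(d-2)b$, one more than the bound \eqref{eq:omega}.
\end{itemize}
So there is $\eta>0$ with $\nu(E(z^{2^k}))\ge db+\eta+k$ for all $k\ge1$. We apply Proposition~\ref{prop:test} with $\gamma=\min\{mb+\nu(m!)+1,\,db+\eta\}$ and again use that $\nu(M)$ is an integer.
\end{proof}

Together with Proposition~\ref{prop:scalar}, this proves Theorem~\ref{thm:main}(a).

The smallest case can be followed by hand. For three conics we have $d=3$ and $\tau=p=2$. Then $G(y)=y^2-4y-8$ and $\kappa=2/3$, and the $z_i$ are the roots of $z^3-\frac{11}3z^2+7z+1$. Their product is $-1$, and $F(\omega)=\frac{16}3H$ has valuation $4$. For $w_i=z_i^2-1$ one finds
\[
e_1(w)=-\frac{32}9,\qquad e_2(w)=\frac{544}9,\qquad e_3(w)=-\frac{512}9,
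\]
so $\nu(E(z^2))\ge5$. Higher powers are covered by \eqref{eq:term}. Thus $\gamma=4$ is admissible and $8\mid M$. This agrees with the $8\times8$ formula in \cite{ES}.

\subsection{Problems of Fixed Degree}

When $b$ is small, the preceding argument is limited by the terms of \eqref{eq:expand} with small $s$ and $k\ge1$. We can make them smaller by modifying $G$ so that the first $j$ symmetric functions of its roots vanish. The price is a weaker bound at $k=0$. Put
\[
\rho_j=\inf_{s>j}\frac{\nu(s!)}s.
\]
Legendre's formula gives $\nu(s!)=s\delta-O(\log s)$, so $\rho_j\to\delta$ as $j\to\infty$.

\begin{thm}\label{thm:exp}
For every prime $p\mid\tau$ and every $0\le j\le m$, the exponent $r$ of every multilinear resultant matrix satisfies
\[
\nu(r)\ge\min\big\{\nu(m!)-\nu(j!)-jb,\ \ b+j(1-\delta+\rho_j)\big\}-\delta.
\]
\end{thm}

\begin{proof}
We first work in $\Q[[h]]=\Q[[\omega]]$, before truncation. Let $\vartheta=\omega\,\frac{\mathrm d}{\mathrm d\omega}$. The operator $\tau\vartheta=(H-H^{1-\tau})\frac{\mathrm d}{\mathrm dH}$ preserves $\Z[[h]]$. Therefore
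\[
\varphi=\Big(\tau^j\prod_{i=1}^j(\vartheta-m+i)\Big)H=\tau^jj!\sum_{l\ge0}\binom{l-m+j}{j}\binom{1/\tau}{l}\omega^l
\]
lies in $\Z[[h]]$. Define
\[
G_j(y)=\sum_{s=0}^m\binom{j-s}{j}g_sy^{m-s}.
\]
Modulo $h^d$ we have $\varphi=\tau^jj!\binom{1/\tau}{m}G_j(\omega)$, so
\begin{equation}\label{eq:Gj}
\nu(G_j(\omega))\ge(m-j)b+\nu(m!)-\nu(j!).
\end{equation}

The polynomial $G_j$ is monic. Its coefficient of $y^{m-s}$ vanishes for $1\le s\le j$, and by \eqref{eq:G} it has valuation at least $sb+\nu(s!)\ge s(b+\rho_j)$ for $s>j$. Its roots $y_1,\ldots,y_m$ thus satisfy
\begin{equation}\label{eq:roots}
\nu(y_i)\ge b+\rho_j,\qquad e_1(y)=\cdots=e_j(y)=0.
\end{equation}
Take $z_i=1+y_i$ for $i\le m$ and $z_d=\zeta/(z_1\cdots z_m)$. Then $\nu(z_i-1)\ge\delta$ for all $i$. The class $E(z)$ is a multiple of $G_j(\omega)$, so it obeys the bound \eqref{eq:Gj}.

For $k\ge1$ we have
\[
w_i=(1+y_i)^{p^k}-1\quad(i\le m),\qquad w_d=\prod_{i=1}^m(1+y_i)^{-p^k}-1.
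\]
Regard these as integer power series in $y_1,\ldots,y_m$. They have no constant term, and by \eqref{eq:binom} their coefficients in degree $l$ have valuation at least $k-(l-1)\delta$. So $e_s(w)$ is a symmetric power series with terms only in degrees $l\ge s$, and its coefficients in degree $l$ have valuation at least $sk-(l-s)\delta$.

By \eqref{eq:roots}, the homogeneous parts of degree $l\le j$ vanish at our point. By \eqref{eq:omega} and \eqref{eq:roots}, a part of degree $l>j$ contributes to \eqref{eq:expand} a term of valuation at least
\begin{align*}
&sk-(l-s)\delta+l(b+\rho_j)+(d-s)b-(s-1)\delta\\
&\qquad=db+k+(s-1)k+(l-s)b-(l-1)\delta+l\rho_j\\
&\qquad\ge db+k+(l-1)(1-\delta)+l\rho_j\\
&\qquad\ge db+k+j(1-\delta+\rho_j).
\end{align*}
Let $\gamma$ be the smaller of $db+j(1-\delta+\rho_j)$ and the right side of \eqref{eq:Gj}. Then $\gamma\le m\tau\delta$ by \eqref{eq:room}. Proposition~\ref{prop:test} and $\nu(r)=\nu(M)-mb$ give the result.
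\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Proposition~\ref{prop:scalar}, $r$ is the exponent of a multilinear resultant matrix. For each prime $p\mid\tau$, take
\[
j=\Big\lfloor\frac m{(p-1)(b+1)+1}\Big\rfloor.
\]
Then $m\delta=j(b+1+\delta)+O(1)$, so both entries of the minimum in Theorem~\ref{thm:exp} equal $j+o(d)$. Multiplying the resulting prime powers gives $r\ge c_\tau^{\,d-o(d)}$.
\end{proof}

\section{Scope of the Bounds}
\label{sec:scope}

When $(d-1)!$ divides $\tau$, a total degree solver with a smaller matrix than the tensor Dixon resultant must give up either exactness or the form \eqref{eq:kron}. Both options exist. Deleting zero rows and columns and projecting a singular pencil, as in \cite{GT}, reduces the size but carries no guarantee against spurious eigenvalues. Hybrid matrices, in which some blocks involve only some of the equations, are not multilinear. Sylvester's classical $6\times6$ matrix for three conics \cite{ES} shows that they can be smaller than our bound.

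For $d=3$ and $d=4$, Theorem~\ref{thm:div} determines all possible exponents $r\ge2$ in every degree $\tau\ge2$. In these dimensions there are Ulrich bundles of every rank $r\ge2$ divisible by $\gcd(m!,\tau)$ \cite{CM,FP}, and they give B\'ezout formulas by \cite{ES}.

For larger $d$ with $m!\nmid\tau$, we have not determined the least exponent. In particular, we do not know whether a single factor $p$ in $\tau$ forces the full power of $p$ in $m!$ to divide $r$, as it does for Ulrich bundles.

\appendix

\section{Systems with Dependent Zeros}
\label{app:codim}

We prove the estimate \eqref{eq:B}.

\begin{prop}
The systems that vanish on two distinct lines or on a noncollinear circuit form a set of codimension at least $m\tau$ in $A$.
\end{prop}

\begin{proof}
Two skew lines depend on $4m-4$ parameters and impose $2\tau+2$ conditions on each form. Two meeting lines depend on $3m-2$ parameters and impose $2\tau+1$ conditions. There are $m+1$ forms, so in both cases the codimension is at least $(2\tau-2)m\ge m\tau$.

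Let $S$ be the polynomial ring in $d$ dual variables. Represent points of $X$ by linear forms $\ell\in S_1$, so that evaluation on forms of degree $q$ corresponds to $\ell^q\in S_q$. Consider a noncollinear circuit $\ell_1,\ldots,\ell_k$, and let $U$ be the span of the $\ell_i^{\tau-1}$. The Hilbert function of a set of $k$ points increases strictly until it reaches $k$. Here $k\ge\tau+2$ and the value in degree one is at least three, so $\dim U\ge\tau+1$. We claim that
\begin{equation}\label{eq:growth}
\dim(S_1U)\ge m(\tau+1).
\end{equation}

Choose coordinates $u_0,\ldots,u_m$ on $S$ so that the $\ell_i$ remain pairwise linearly independent modulo $u_2,\ldots,u_m$. Grade $S$ by the degree in $u_2,\ldots,u_m$. For a subspace $W$, let $\ini(W)$ be the span of the lowest graded parts of its elements, so that $\dim\ini(W)=\dim W$. The reductions of the $\ell_i^{\tau-1}$ span $\C[u_0,u_1]_{\tau-1}$, which has dimension $\tau$. Hence $\ini(U)$ contains this space and also a nonzero graded element $g$ of positive degree. It follows that $\ini(S_1U)$ contains the direct sum
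\[
\C[u_0,u_1]_\tau\ \oplus\ \bigoplus_{i=2}^mu_i\,\C[u_0,u_1]_{\tau-1}\ \oplus\ \bigoplus_{i=2}^m\C\,u_ig.
\]
Its dimension is $(\tau+1)+(m-1)\tau+(m-1)=m(\tau+1)$, which proves \eqref{eq:growth}.

Let $\Sigma_k\subseteq X^k$ be the locally closed set of ordered noncollinear circuits. All coefficients in the linear relation of a circuit are nonzero, so we may scale the $\ell_i$ to make $\sum_i\ell_i^\tau=0$. The set of tuples scaled in this way maps onto $\Sigma_k$ with fibers of dimension at least one. At each such tuple, the differential of $(\ell_1,\ldots,\ell_k)\mapsto\sum_i\ell_i^\tau$ has image $S_1U$. Bounding the dimension by that of the tangent space, we get
\[
\dim\Sigma_k\le dk-m(\tau+1)-1.
\]
A circuit imposes $k-1$ conditions on each of the $d$ forms. The systems that vanish on some member of $\Sigma_k$ therefore have codimension at least
\[
d(k-1)-\dim\Sigma_k\ge m(\tau+1)+1-d=m\tau.
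\]
Only the finitely many values $k\le\dim V+1$ occur.
\end{proof}

\end{document}
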